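# AN ORACLE PROPERTY FOR THE SELECTION OF RARE DYNAMIC RESPONSES UNDER GENERAL ERROR DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** In multivariate linear regression, responses with zero coefficients can help to detect the dynamic responses, which have nonzero coefficients. To use them, however, one must know which they are. We show that this circularity has no first-order cost. We assume independent sub-Gaussian predictor vectors with a known distribution, and rare, randomly located dynamic responses with a known proportion and effect distribution. The errors may be any array with bounded second moments plus independent normal measurement noise. Consider any test that is given the exact errors of all other responses. Its power, at a slightly stricter level than the proportion of dynamic responses and with slightly more measurement noise, is asymptotically attained by a selection procedure that is given none of these errors. The procedure controls the false discovery rate in finite samples, and a converse holds up to the same slack. We then take $n$ independent observations of $r$ responses, of which about $s$ are dynamic, with $\log(r/s)=o(n)$. Each error has variance at most one, and variance at most $v$ after adjustment for $k$ unknown other errors, where $k\to\infty$ and $k=o(n)$. Under bounds on the fourth moments, intercepts, and adjustment coefficients, the exact minimax boundary for selecting a standardized coefficient is $n\|\beta_j\|^2=2\log(r/s)\min\{1,v(r/k)^{2k/n}\}$. The procedures are not computationally efficient.

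*Key words and phrases:* Ancillary response, false discovery rate, high-dimensional data, oracle property, response variable selection.

## 1. Introduction

We study $n$ observations from the multivariate linear model

$$\mathbf Y=\boldsymbol\alpha+\boldsymbol\beta\mathbf X+\boldsymbol\varepsilon, \tag{1.1}$$

where $\mathbf Y\in\mathbb R^r$, $\mathbf X\in\mathbb R^p$, and the predictors are independent of the errors. The dimension $p$ is fixed, whereas $r$ may be much larger than $n$. Write $\beta_j^T$ for row $j$ of $\boldsymbol\beta$. Following Khare and Su (2024), response $j$ is *dynamic* if $\beta_j\ne0$. A nondynamic response is *ancillary* if it depends on the dynamic responses given all the others, and *static* otherwise. Our goal is to find the set $\mathcal D$ of dynamic responses.

**Motivation.** Khare and Su (2024) show that ancillary responses improve the estimation of the dynamic coefficients. They ought to improve selection as well. An oracle that knew the errors of all other responses could predict the error of response $j$, and so detect a smaller coefficient. The statistician cannot copy the oracle, because any response used for this prediction may itself be dynamic. Nor can the dynamic responses be removed beforehand, since the interesting signals are too weak to be found without adjustment.

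This leads to two questions. How much is lost by not knowing which of the other responses are dynamic? How much is lost by not knowing which of them are useful?

We answer both in the two-group model (Efron et al. (2001)), in which each response is dynamic independently with a small probability $\rho$. We take $\rho$, the effect distribution, and the sub-Gaussian predictor distribution to be known.

The first loss is zero to first order, provided that the errors have bounded second moments and contain some independent normal noise (Theorem 3). The errors need not otherwise be normal, and they may be dependent in any way across both responses and observations. The oracle may be nonlinear, and may have to learn the dependence from the data. The comparison allows an arbitrarily small slack in the noise variance and in the exponent of the oracle's level.

The second loss has an exact form (Theorem 4). Suppose that the observations are independent, and that each error has $k$ useful companions at unknown positions, with $k\to\infty$ and $k=o(n)$. Under moment and coefficient bounds, the worst-case effective error variance is the adjusted variance times $(r/k)^{2k/n}$, capped at the unadjusted variance.

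**Connections with existing literature.** Building on Su et al. (2016), Khare and Su (2024) prove selection consistency under eigenvalue, incoherence, and minimum signal conditions, using an estimate of $\boldsymbol\Omega=\operatorname{var}(\boldsymbol\varepsilon)^{-1}$. They recover a fixed set exactly. We study the fraction of a random set that can be recovered, so neither result contains the other.

For independent normal errors of unit variance, the boundary $n\|\beta_j\|^2=2\log(1/\rho)$ is well understood (Arias-Castro and Chen (2017); Abraham, Castillo and Roquain (2024)). Hall and Jin (2010) showed that correlation helps signal detection through the diagonal of $\boldsymbol\Omega$, under decay conditions. The closest selection results are those of Ji and Jin (2012) and Jin, Zhang and Zhang (2014). They obtain finer error exponents than we do, for normal models with a known sparse Gram matrix, which plays the role of $\boldsymbol\Omega$.

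Other methods use latent factors or an estimated precision matrix (Leek and Storey (2008); Fan, Han and Gu (2012); Du et al. (2023)). For a known joint distribution, optimal rules threshold posterior probabilities (Sun and Cai (2009); Heller and Rosset (2021)). We know of no earlier evaluation of the attainable power under unrestricted dependence.

When the adjustment variables are known to be unaffected by $\mathbf X$, Wager et al. (2016) relate the gain to prediction error. Verzelen (2012) found that sparse regression risks grow exponentially in $k\log(r/k)/n$, with unspecified constants. Guo et al. (2024) found the exact constant for isotropic normal designs when this ratio tends to zero.

**Outline of the paper.** Section 2 defines the oracle and shows that it bounds every selection procedure. Section 3.1 constructs a two-step procedure, and Section 3.2 gives its basic properties. Section 3.3 establishes the oracle property, and Section 3.4 derives the minimax boundary. Section 4 discusses the restrictions. All proofs are in the Supplementary Material that follows.

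## 2. Assisted Tests and the Oracle

Let $\mathbb X$ be the $n\times p$ predictor matrix, and let $Z$ be the $n\times r$ matrix of errors plus intercepts. The observations of response $j$ form the column

$$Y_j=\mathbb X\beta_j+Z_j .$$

For a set $S$ of responses, $Y_S$ and $Z_S$ denote the corresponding submatrices. Independence of the rows of $Z$ is assumed only where stated.

**Assumption 1.** The rows $X_i$ of $\mathbb X$ are independent draws from a fixed, known distribution, and $\mathbb X$ is independent of $Z$. They are standardized to have mean zero and identity covariance. For a constant $\kappa$, we have $\mathrm E\exp(a^TX_i)\le\exp(\kappa\|a\|^2/2)$ for all $a$.

Put $L=\log(1/\rho)$, $s=\rho r$, and $b_\theta=(2L/n)^{1/2}\theta$.

**Assumption 2.**

(a) The $\beta_j$ are independent of each other and of $(\mathbb X,Z)$. Each is zero with probability $1-\rho$, and otherwise equals $b_\theta$ with $\theta\sim\nu$. Here $\nu$ is a fixed distribution with bounded support and $\nu(\{0\})=0$. Both $\rho$ and $\nu$ are known.

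(b) As $n\to\infty$, we have $\rho\to0$, $s\to\infty$, and $L=o(n)$.

Thus $s$ may grow at any rate below $r$, subject to $L=o(n)$. We assess a selected set $\widehat{\mathcal D}$ by its false discovery rate and true positive rate,

$$\mathrm{FDR}=\mathrm E\frac{|\widehat{\mathcal D}\setminus\mathcal D|}{\max(|\widehat{\mathcal D}|,1)},\qquad \mathrm{TPR}=\frac{\mathrm E|\widehat{\mathcal D}\cap\mathcal D|}{s}.$$

**Definition 1.** An *assisted test* $\phi$ is a collection of measurable functions $\phi_j(y,S,z_S)\in[0,1]$, for $j\notin S$, which may also depend on $\mathbb X$. The value is the probability of declaring response $j$ dynamic when its observations are $y$ and the errors of the responses in $S$ are reported to be $z_S$.

Fix a deletion rate $\delta\in[0,1)$. Let $J$ be uniform on $\{1,\ldots,r\}$, and let $S$ contain each other index independently with probability $1-\delta$. Draw these and $\theta\sim\nu$ independently of $(\mathbb X,Z)$, with $\theta$ independent of $(J,S)$. Define

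$$\operatorname{size}(\phi)=\mathrm E\,\phi_J(Z_J,S,Z_S),\qquad \operatorname{miss}(\phi)=1-\mathrm E\,\phi_J(Z_J+\mathbb Xb_\theta,S,Z_S).$$

An *oracle test* is an assisted test with $\delta=0$.

An oracle test effectively knows every coefficient except the one being tested. The first result bounds selection by such tests.

**Proposition 1.** *Under Assumption 2(a), every selection procedure determines an oracle test $\phi$ such that, for every distribution of $(\mathbb X,Z)$,*

$$\operatorname{size}(\phi)\le\frac{L\rho}{1-\rho},\qquad \mathrm{TPR}\le1-\operatorname{miss}(\phi)+\mathrm{FDR}+\frac1L+\frac1{\sqrt s}.$$

If $Z$ has a positive density $f$ and is independent of $\mathbb X$, define the oracle log likelihood ratio

$$\Lambda=\log f(Z)-\log f(Z+\mathbb Xb_\theta\mathbf e_J^T), \tag{2.1}$$

where $\mathbf e_J$ is a coordinate vector. A change of measure on the event $\{\Lambda\le x\}$ shows that every oracle test satisfies

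$$1-\operatorname{miss}(\phi)\le \Pr(\Lambda>x)+e^x\operatorname{size}(\phi). \tag{2.2}$$

The same inequality holds conditionally on $(J,\theta)$. Proposition 1 says that selection cannot beat the oracle at level $\rho^{1-o(1)}$. We now work toward the reverse comparison.

## 3. Response Variable Selection

### 3.1. Construction of the procedure

The procedure takes an assisted test $\phi$ that uses the first $n-m$ observations, an integer $B\ge2$, and numbers $\eta>0$ and $\lambda,q\in(0,1)$. The relevant deletion rate is given by

$$1-\delta=(1-1/B)(1-\rho).$$

**Step 1.** This step uses only the first $n-m$ observations, and produces a short list $\mathcal L$. Assign the responses independently and uniformly to $B$ folds. Fix a fold $F$. Every $S\subseteq F^c$ is a candidate for the set of nondynamic responses outside $F$, and receives the initial weight

$$w_0(S)=(1-\rho)^{|S|}\rho^{|F^c\setminus S|}.$$

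For $j\in F$, define the observable loss

$$\ell_j(S)=(1-\lambda)\phi_j(Y_j,S,Y_S)+\lambda\int\{1-\phi_j(Y_j+\mathbb Xb_\theta,S,Y_S)\}\,\nu(d\theta). \tag{3.1}$$

The first term penalizes a candidate for selecting the response as it stands. The second penalizes it for missing an artificial signal added to that response. Since most responses are nondynamic, these terms estimate the two error rates.

Let $w_j$ be the probability distribution

$$w_j(S)\propto w_0(S)\exp\Big\{-\eta\sum_{i\in F,\ i<j}\ell_i(S)\Big\}.$$

Put $j$ in $\mathcal L$ with probability $\sum_Sw_j(S)\phi_j(Y_j,S,Y_S)$. Repeat this for every fold.

**Step 2.** This step removes false selections using the last $m$ observations, denoted by $\mathbb X'$ and $Y_j'$. Put

$$T_j=\frac{\|\mathbb X'^TY_j'\|^2}{\|Y_j'\|^2},\qquad \mathcal E_j=2^{-p/2}\exp\{T_j/(4\kappa)\},$$

with $T_j=0$ if $Y_j'=0$. Call $\mathcal M\subseteq\mathcal L$ *self-consistent* if $\mathcal E_j\ge|\mathcal L|/(q|\mathcal M|)$ for all $j\in\mathcal M$. A union of self-consistent sets is self-consistent. Let $\widehat{\mathcal D}$ be the largest one.

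**Remark 1.** The weights are those of the Hedge algorithm (Freund and Schapire (1997)), run across responses instead of observations. Folds of hypotheses appear in Ignatiadis and Huber (2021), and screening followed by cleaning in Wasserman and Roeder (2009). Step 2 is the e-BH procedure of Wang and Ramdas (2022).

### 3.2. Theoretical properties

Write

$$\hat a=\frac1r\sum_j\Pr(j\in\mathcal L\mid\beta_j=0),\qquad \hat b=\frac1r\sum_j\Pr(j\notin\mathcal L\mid\beta_j\ne0),$$

and let $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$.

**Theorem 1.** *Under Assumption 2(a), for every distribution of $(\mathbb X,Z)$ and every assisted test $\phi$,*

$$(1-\lambda)\hat a+\lambda\hat b\le(1+\eta)\Big\{(1-\lambda)\operatorname{size}(\phi)+\lambda\operatorname{miss}(\phi)+\frac{\rho+BH(\rho)/\eta}{1-\rho}\Big\}.$$

Theorem 1 requires no continuity or robustness of $\phi$. The test may fail completely when a single dynamic response is included in $S$. The cost of not knowing $\mathcal D$ is nevertheless governed by the entropy per response, $H(\rho)\sim\rho L$, which exceeds $\rho$ by only a logarithmic factor.

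For the asymptotic results, we take

$$B=\lceil L\rceil,\quad \eta=1/L,\quad \lambda=\rho L^4,\quad m=\lceil n/\sqrt L\rceil, \tag{3.2}$$

and any $q=q_n$ with $qL\to\infty$. Then $\delta\to0$ and $m/n\to0$, and $q$ may tend to zero.

**Theorem 2.** *Suppose that Assumption 1 holds.*

1. *(Error control.) For every sample size, every fixed $\boldsymbol\beta$, every distribution of $Z$, and every choice of $\phi$ and the tuning parameters, $\mathrm{FDR}\le q$.*

2. *(Power.) Suppose also that Assumption 2 and (3.2) hold, and fix $C<\infty$. Then*
$$\mathrm{TPR}\ge1-\operatorname{miss}(\phi)-o(1),$$
*uniformly over all $\phi$ and all distributions of $Z$ with $\max_{i,j}\mathrm EZ_{ij}^2\le C$ and $\operatorname{size}(\phi)\le2\rho$.*

The two-group model is therefore needed only for power. Error control remains valid if that model is wrong.

### 3.3. The oracle property

Theorem 2 matches a test that has lost a vanishing fraction of the responses and observations. A full oracle might depend heavily on the lost entries. Any positive amount of measurement noise makes this dependence avoidable.

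Let

$$Z(t)=U+\sqrt t\,G,\qquad \max_{i,j}\mathrm EU_{ij}^2\le C, \tag{3.3}$$

where $G$ has independent standard normal entries, and $U$, $G$, and $\mathbb X$ are independent. The distribution $P$ of the array $U$ is otherwise arbitrary, and may change with $n$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Fix $C<\infty$, $c>1$, and $t_1>t_0>0$. Let $\phi$ be any sequence of oracle tests. Let $\mathcal P$ consist of all distributions $P$ in (3.3) for which $\phi$ has size at most $\rho^c$ under the errors $Z(t_1)$. Write $\operatorname{pow}_P(\phi)$ for $1-\operatorname{miss}(\phi)$ under these errors.*

*There is an assisted test, not depending on $P$, for which the procedure of Section 3.1 with tuning (3.2) satisfies*

$$\mathrm{FDR}\le q,\qquad \mathrm{TPR}\ge\operatorname{pow}_P(\phi)-o(1)$$

*under the errors $Z(t_0)$, uniformly over $P\in\mathcal P$.*

The constants $c$ and $t_1/t_0$ may be arbitrarily close to one. Up to this slack, Proposition 1 and Theorem 3 identify selection at a vanishing false discovery rate with testing one coefficient when all the others are known. The identification holds over any class of distributions in (3.3), so it includes problems with unknown dependence.

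For a known distribution, the boundary is determined by (2.1). Write $\Lambda(t)$ for that ratio when the errors are $Z(t)$.

**Corollary 1.** *Under the assumptions of Theorem 3, suppose that $P$ is known and the errors are $Z(t_0)$.*

1. *Every procedure has $\mathrm{TPR}\le\Pr\{\Lambda(t_0)>L/c\}+\mathrm{FDR}+o(1)$. Some procedure has $\mathrm{FDR}\le q$ and $\mathrm{TPR}\ge\Pr\{\Lambda(t_1)>cL\}-o(1)$.*

2. *Suppose that the rows of $Z(t_0)$ are independent $N(0,\boldsymbol\Sigma)$, with bounded diagonal and $\boldsymbol\Sigma\succeq t_0I$. Then the two probabilities may be replaced by $\Pr(\|\theta\|^2\Omega_{JJ}>1/c)$ and $\Pr(\|\theta\|^2\Omega_{JJ}>c)$, respectively.*

Part 2 gives the boundary $n\|\beta_j\|^2\Omega_{jj}=2L$. It needs no sparsity or decay, and no bound on the largest eigenvalue of $\boldsymbol\Sigma$.

### 3.4. The boundary when the ancillary responses are unknown

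We first construct a test for errors that are confined to a set of small volume. Write $|K|$ for Lebesgue measure.

**Proposition 2.** *Suppose that Assumption 1 holds, $L\to\infty$, and $L=o(n)$. Fix $v_0,\zeta>0$ and $x'>x>0$. For each compact $K\subset\mathbb R^n$ with $0<|K|\le(2\pi ev_0)^{n/2}$, there is a test $\varphi_K(y)$, also depending on $\mathbb X$, with the following properties.*

1. *For all large $n$, $\mathrm E\varphi_K(z)\le e^{-xL}$ for all $K$ and all $z\in\mathbb R^n$.*

2. *$\mathrm E\varphi_K(z+\mathbb Xb_\theta)\to1$, uniformly over $K$, over $z$ whose ball of radius $\zeta\sqrt n$ lies in $K$, and over bounded $\theta$ with $\|\theta\|^2\ge x'v_0$.*

**Definition 2.** Fix $0<v<1$ and $R\ge3$. The class $\mathcal C(k,v)$ consists of the distributions of $Z$ whose rows are independent copies of $\boldsymbol\alpha+\boldsymbol\varepsilon$, with $\mathrm E\boldsymbol\varepsilon=0$, and that have the following property. For each $j$, there is a vector $a_j$ with at most $k$ nonzero entries and with $j$th entry zero, such that

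$$\operatorname{var}(\varepsilon_j)\le1,\qquad \operatorname{var}(\varepsilon_j-a_j^T\boldsymbol\varepsilon)\le v,$$

and $|\alpha_j|$, $\|a_j\|$, $\mathrm E\varepsilon_j^4$, and $\mathrm E(\varepsilon_j-a_j^T\boldsymbol\varepsilon)^4$ are all at most $R$.

The vectors $a_j$, their supports, and the error distribution are unknown. For normal errors with a sparse precision matrix, one may take $a_{ji}=-\Omega_{ji}/\Omega_{jj}$ for $i\ne j$. For a dynamic $j$, the nondynamic indices in this support are ancillary responses.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, $k<r$, $k\to\infty$, $k=o(n)$, and*

$$\frac{2k\log(r/k)}n\to\gamma\in[0,\infty].$$

*Put $v_*=\min(1,ve^\gamma)$, and let $q\to0$ with $qL\to\infty$.*

1. *There is a procedure, which may use $(k,v,R)$, with $\mathrm{FDR}\le q$ and*
$$\liminf_{n}\ \inf_{\mathcal C(k,v)}\mathrm{TPR}\ge\nu\{\|\theta\|^2>v_*\}.$$

2. *Every procedure with $\mathrm{FDR}\le q$ throughout $\mathcal C(k,v)$ satisfies*
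$$\limsup_{n}\ \inf_{\mathcal C(k,v)}\mathrm{TPR}\le\nu\{\|\theta\|^2\ge v_*\}.$$
*This remains true if the class is restricted to normal errors.*

The two bounds agree unless $\nu$ puts mass on the boundary sphere. The full benefit of adjustment, $v_*=v$, is available exactly when $k\log(r/k)=o(n)$. Part of it survives when $0<\gamma<\log(1/v)$. Beyond that point, none can be guaranteed.

## 4. Discussion

The assumption of independent locations cannot simply be dropped. Take independent pairs of normal errors with unit variances and correlation $0.9$. Make each pair dynamic with probability $\rho$, with a common coefficient. The oracle log likelihood ratio is asymptotically $L\|\theta\|^2/0.19$, whereas the ratio for a whole pair is $L\|\theta\|^2/0.95$. The proof of Proposition 1, applied to pairs, shows that selection fails for $0.19<\|\theta\|^2<0.95$, although the oracle succeeds.

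Measurement noise is used only to pass from the full oracle to a test that tolerates deletions. It excludes exact constraints, such as errors that sum to zero across all responses. Theorems 1, 2, and 4 do not require it.

The results describe statistical limits. Step 1 sums over exponentially many sets, the test in Theorem 3 comes from a minimax argument, and Proposition 2 uses an $n$-dimensional transport map. We do not establish efficient computation, adaptation to $(\rho,\nu)$, or exact recovery of $\mathcal D$.

## Supplementary Material

### S1. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $A=\{|\widehat{\mathcal D}|>Ls\}$. Let $\widetilde{\mathcal D}$ be empty on $A$ and equal to $\widehat{\mathcal D}$ otherwise. Given $y$ and $Z_{-j}$, the oracle draws $\beta_i$, $i\ne j$, from Assumption 2(a), forms the corresponding data with $Y_j=y$, and rejects if $j\in\widetilde{\mathcal D}$. Then

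$$r(1-\rho)\operatorname{size}(\phi)\le\mathrm E|\widetilde{\mathcal D}|\le Ls,\qquad 1-\operatorname{miss}(\phi)=\mathrm E|\widetilde{\mathcal D}\cap\mathcal D|/s.$$

On $A$, the false discovery proportion is at least $1-|\mathcal D|/(Ls)$. Hence $\Pr(A)\le\mathrm{FDR}+1/L$. Since $\operatorname{var}|\mathcal D|\le s$, we also have $\mathrm E(|\mathcal D|1_A)\le s\Pr(A)+\sqrt s$. These bounds prove the result. ∎

*Proof of Theorem 1.* Fix a fold $F$, and put $\bar\ell_j=\sum_Sw_j(S)\ell_j(S)$. The losses lie in $[0,1]$, so convexity gives

$$\sum_Sw_j(S)e^{-\eta\ell_j(S)}\le\exp\{-(1-e^{-\eta})\bar\ell_j\}.$$

The product of the left sides over $j\in F$ is $\sum_Sw_0(S)\exp\{-\eta\sum_{j\in F}\ell_j(S)\}$. Retain only the term $S_F=F^c\setminus\mathcal D$, and use $1-e^{-\eta}\ge\eta/(1+\eta)$. This gives

$$\sum_{j\in F}\bar\ell_j\le(1+\eta)\Big\{\sum_{j\in F}\ell_j(S_F)+\frac1\eta\log\frac1{w_0(S_F)}\Big\}. \tag{S1}$$

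We sum (S1) over the folds and take expectations.

For the left side, let $F$ be the fold of $j$. The weights $w_j$ and the columns $Y_{F^c}$ are functions of the folds and of $(\mathbb X,Z,\beta_{-j})$. These variables are independent of $\beta_j$. When $\beta_j=0$, the two inputs in (3.1) are $Z_j$ and $Z_j+\mathbb Xb_\theta$. Consequently,

$$\mathrm E(\bar\ell_j\mid\beta_j=0)=(1-\lambda)\Pr(j\in\mathcal L\mid\beta_j=0)+\lambda\Pr(j\notin\mathcal L\mid\beta_j\ne0).$$

The expected left side is thus at least $r(1-\rho)\{(1-\lambda)\hat a+\lambda\hat b\}$.

For the right side, $S_F$ contains each index other than $j$ independently with probability $1-\delta$. It is independent of $(\beta_j,\mathbb X,Z)$, and $Y_{S_F}=Z_{S_F}$. The expected total loss of the sets $S_F$ is therefore at most

$$r(1-\rho)\{(1-\lambda)\operatorname{size}(\phi)+\lambda\operatorname{miss}(\phi)\}+r\rho.$$

Finally, $\mathrm E\log\{1/w_0(S_F)\}\le rH(\rho)$ for each of the $B$ folds. Divide by $r(1-\rho)$. ∎

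### S2. Proof of Theorem 2

Condition on $Z$, the first $n-m$ predictor rows, and the randomization in Step 1. Then $\mathcal L$ is fixed, and so is $Y_j'$ for every nondynamic $j$. For a fixed unit vector $z$ and an independent $g\sim N(0,I_p)$,

$$\mathrm E\exp\frac{\|\mathbb X'^Tz\|^2}{4\kappa}=\mathrm E\exp\frac{g^T\mathbb X'^Tz}{\sqrt{2\kappa}}\le\mathrm Ee^{\|g\|^2/4}=2^{p/2}.$$

Thus $\mathcal E_j$ has conditional mean at most one for nondynamic $j$. If $\mathcal L$ is nonempty, self-consistency bounds the false discovery proportion by $q|\mathcal L|^{-1}\sum_{j\in\mathcal L\setminus\mathcal D}\mathcal E_j$. This proves part 1.

For part 2, (3.2) gives $BH(\rho)/\eta=O(\rho L^3)$. Theorem 1 then yields

$$\hat b\le\operatorname{miss}(\phi)+O(1/L),\qquad \mathrm E|\mathcal L|\le r\hat a+s=O(sL^4).$$

Given that $j$ is dynamic, we have $\mathbb X'^T\mathbb X'/m\to I_p$ in probability, $\mathbb X'^TZ_j'=O_p(\sqrt m)$, and $\|Y_j'\|^2=O_p(m)$. These statements are uniform in $j$ and the error distribution. Also, $m\|\beta_j\|^2\ge2\sqrt L\|\theta\|^2$. Hence $T_j/\log L\to\infty$ in probability, and $\mathcal E_j\ge L^6$ with probability tending to one.

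Let $\mathcal M=\{j\in\mathcal L\cap\mathcal D:\mathcal E_j\ge L^6\}$. We have shown that $\mathrm E|\mathcal M|/s\ge1-\operatorname{miss}(\phi)-o(1)$. The set $\mathcal M$ is self-consistent if $|\mathcal L|\le sL^5$ and $|\mathcal M|\ge s/(qL)$. Therefore,

$$|\widehat{\mathcal D}\cap\mathcal D|\ge|\mathcal M|-\frac s{qL}-|\mathcal D|\,1\{|\mathcal L|>sL^5\}.$$

The last event has probability $O(1/L)$, and $\mathrm E|\mathcal D|^2\le s^2+s$. The Cauchy–Schwarz inequality completes the proof. ∎

### S3. Two lemmas

Let $V=U+\sqrt t\,G$ be a vector in $\mathbb R^n$, where $U$ has finite second moments, and the standard normal vector $G$ is independent of $(U,W)$. Write $h(V\mid W)$ for conditional differential entropy, and

$$\mathcal I(V\mid W)=\mathrm E\|\nabla_v\log f(V\mid W)\|^2$$

for conditional Fisher information. We use three standard facts. First, $\mathcal I(V\mid W)\le n/t$. Second, it cannot increase when independent noise is added to $V$ or $W$. Third, de Bruijn's identity states that $dh(V\mid W)/dt=\mathcal I(V\mid W)/2$ (Stam (1959)).

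The first lemma uses Lindeberg's replacement method; see Korada and Montanari (2011) for related applications.

**Lemma 1.** *Let $t\ge t_0>0$. Let $\xi=\mathbb Xb$, where $\mathbb X$ has the distribution in Assumption 1 and is independent of $(U,G,W)$. Put $u=\|b\|$ and*

$$\mathcal K=\mathrm E\{\log f(V\mid W)-\log f(V+\xi\mid W)\}.$$

*For sufficiently small $u$ and an independent standard normal vector $G'$,*

$$\frac{u^2}2\mathcal I(V+uG'\mid W)-O(nu^3)\le\mathcal K\le\frac{u^2}2\mathcal I(V\mid W)+O(nu^3).$$

*The constants depend only on $\kappa$ and $t_0$.*

*Proof.* The difference between $\mathcal K$ and $h(V+\xi\mid W)-h(V\mid W)$ is the conditional Kullback–Leibler divergence of $V+\xi$ from $V$. By data processing, it is at most

$$n\chi^2(\sqrt tG_1+\xi_1\,\|\,\sqrt tG_1)=n(\mathrm Ee^{\xi_1\xi_1'/t}-1)\le n\{(1-\kappa^2u^4/t^2)^{-1/2}-1\},$$

where $\xi_1'$ is an independent copy of $\xi_1$. Thus

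$$\mathcal K=h(V+\xi\mid W)-h(V\mid W)+O(nu^4). \tag{S2}$$

First take $n=1$, condition on $W$, and put $l=\log f$. Differentiation gives

$$l'(V)=-t^{-1/2}\mathrm E(G\mid V),\qquad l''(V)=t^{-1}\{\operatorname{var}(G\mid V)-1\}.$$

Moreover, $l'''(V)$ is $-t^{-3/2}$ times the third conditional central moment of $G$. Hence $\mathrm El'(V)=0$, $\mathrm El''(V)=-\mathcal I(V)$, and $\mathrm El'''(V)^2=O(1)$.

Data processing gives $1+\chi^2(V+z\,\|\,V)\le e^{z^2/t}$. By Cauchy–Schwarz, $\mathrm E|l'''(V+z)|=O(1)$ for $|z|\le1$. Taylor's formula now gives

$$\mathrm E\{l(V)-l(V+z)\}=z^2\mathcal I(V)/2+O(|z|^3).$$

This also holds for $|z|>1$, since the left side and $z^2\mathcal I(V)/2$ both lie in $[0,z^2/(2t)]$. Average over $z=\xi$ and over $W$, and use (S2). In dimension one, we obtain

$$h(V+\xi\mid W)=h(V\mid W)+u^2\mathcal I(V\mid W)/2+O(u^3). \tag{S3}$$

The same formula holds with $uG'$ in place of $\xi$.

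For general $n$, replace the coordinates of $\xi$ by those of $uG'$, one at a time. At each replacement, apply the entropy chain rule and (S3), conditioning on $W$ and all other coordinates of the perturbed vector. This is permitted because $G_i$ is independent of $U_i$ and these conditioning variables. Each replacement changes the entropy by $O(u^3)$. Hence

$$\mathcal K=h(V+uG'\mid W)-h(V\mid W)+O(nu^3).$$

De Bruijn's identity and the monotonicity of $\mathcal I$ finish the proof. ∎

The second lemma compares two information curves through the areas under them. This idea comes from coding theory (Méasson et al. (2009)).

**Lemma 2.** *Under the assumptions of Theorem 3 and (3.2), fix $c_2>c_1>1$. For every $P$ in (3.3), there is an assisted test $\psi$ using the first $n-m$ observations such that, under the errors $Z(t_0)$,*

$$\operatorname{size}(\psi)\le\rho^{c_1},\qquad 1-\operatorname{miss}(\psi)\ge\Pr\{\Lambda(t_1)>c_2L\}-o(1).$$

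*The remainder is uniform in $P$.*

*Proof.* A superscript $\circ$ on a matrix denotes its first $n-m$ rows. With $(J,S)$ as in Definition 1, define

$$I(t)=\frac1n\mathrm E_J\,\mathcal I\{Z_J(t)\mid Z_{-J}(t)\},\qquad I^\circ(t)=\frac1n\mathrm E_{J,S}\,\mathcal I\{Z_J^\circ(t)\mid Z_S^\circ(t)\}.$$

Let $S'$ contain each of the $r$ indices independently with probability $1-\delta$. The Fisher information of an array is the sum of the conditional informations of its columns. De Bruijn's identity therefore gives

$$\frac d{dt}h\{Z(t)\}=\frac{nr}2I(t),\qquad \frac d{dt}\mathrm E_{S'}h\{Z_{S'}^\circ(t)\}=\frac{nr}2(1-\delta)I^\circ(t).$$

Let $N$ be the number of entries omitted from $Z_{S'}^\circ$. Their entropy given the retained entries lies between $(N/2)\log(2\pi et)$ and $(N/2)\log\{2\pi e(C+t)\}$. Since $\mathrm EN\le nr(\delta+m/n)$,

$$\int_{t_0}^{t_1}\{I(t)-I^\circ(t)\}\,dt\le\Big(\delta+\frac mn\Big)\log\frac{C+t_1}{t_0}=o(1).$$

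Let $\bar u$ be the largest $\|b_\theta\|$ on the support of $\nu$. Then $\bar u\to0$ and $n\bar u^3=o(L)$. Since $0\le I^\circ\le1/t_0$, there is a $t\in[t_0,t_1]$, depending on $n$ and $P$, with

$$I(t)-I^\circ(t+\bar u^2)\le o(1). \tag{S4}$$

Fix this $t$. Consider testing the null observation $(J,S,\theta,\mathbb X,Z(t))$ against the alternative in which $\mathbb Xb_\theta$ is added to column $J$. All expectations below are under the alternative, where the log likelihood ratio is $\Lambda(t)$.

Let $\Lambda^\circ$ be the log likelihood ratio after discarding the last $m$ rows and the columns outside $S\cup\{J\}$. Let $\Lambda^*$ be the ratio after also discarding $\theta$. With $\mu_2=\int\|\theta\|^2d\nu$, Lemma 1 and monotonicity give

$$\mathrm E\Lambda(t)\le L\mu_2I(t)+o(L),\qquad \mathrm E\Lambda^\circ\ge L\mu_2I^\circ(t+\bar u^2)-o(L).$$

Under the null, $\theta$ is independent of the other observations. Thus $\mathrm E(\Lambda^\circ-\Lambda^*)$ is the mutual information between $\theta$ and the retained data. Revealing $U$ bounds this by the information in $\mathbb Xb_\theta+\sqrt tG_J$ given $\mathbb X$, which is at most

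$$\frac12\mathrm E\log\det\Big\{I_p+\frac{2L}{nt}\mathbb X^T\mathbb X\operatorname{var}(\theta)\Big\}=O(\log L).$$

By (S4), the variable $\Delta=\Lambda(t)-\Lambda^*$ satisfies $\mathrm E\Delta\le o(L)$.

If $\Lambda'$ is the log likelihood ratio of any possibly randomized function of the observation, a change of measure gives

$$\mathrm E\exp\{\Lambda'-\Lambda(t)\}=1. \tag{S5}$$

Taking $\Lambda'=\Lambda^*$ shows that the negative part of $\Delta$ has mean at most one. Hence $\mathrm E|\Delta|=o(L)$. Next, obtain the observation at variance $t_1$ by adding independent noise. Then (S5) gives $\Pr\{\Lambda(t_1)>\Lambda(t)+x\}\le e^{-x}$. With $x=(c_2-c_1)L/2$,

$$\Pr(\Lambda^*>c_1L)\ge\Pr\{\Lambda(t_1)>c_2L\}-e^{-x}-\mathrm E|\Delta|/x.$$

Let $\psi$ add independent $N(0,t-t_0)$ noise to its response inputs, and reject when $\Lambda^*>c_1L$. Its size is at most $\rho^{c_1}$ by Markov's inequality. None of the remainder bounds depends on $P$. ∎

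### S4. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We may assume that $\mathcal P$ is nonempty. For an assisted test $\psi$ on the first $n-m$ observations, define

$$\mathcal R(\psi,P)=\frac{\operatorname{size}_P(\psi)}\rho+\operatorname{miss}_P(\psi)-1+\operatorname{pow}_P(\phi),$$

where $\psi$ is evaluated under the errors $Z(t_0)$. Choose $1<c_1<c_2<c$. For $P\in\mathcal P$, (2.2) gives

$$\operatorname{pow}_P(\phi)\le\Pr\{\Lambda(t_1)>c_2L\}+\rho^{c-c_2}.$$

By Lemma 2, $\sup_{P\in\mathcal P}\inf_\psi\mathcal R(\psi,P)\le o(1)$.

We use the minimax theorem of Fan (1953). In the form needed here, a function on a product of convex sets satisfies $\min\sup=\sup\min$ if it is affine in each argument, and is continuous in the minimizing argument, which ranges over a compact set.

The set $\mathcal P$ is convex. All distributions of the input of $\psi$ are dominated by one $\sigma$-finite measure. It is formed from counting measure for $(J,S)$, the distribution of $\mathbb X^\circ$, and Lebesgue measure for the response entries. The tests form a convex, weak-star compact subset of the corresponding $L^\infty$ space, on which $\mathcal R(\cdot,P)$ is continuous.

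There is therefore a single $\psi$ with $\sup_P\mathcal R(\psi,P)\le o(1)$. For large $n$, it has size at most $2\rho$ and power at least $\operatorname{pow}_P(\phi)-o(1)$ throughout $\mathcal P$. Apply Theorem 2 to a Borel version of $\psi$. ∎

*Proof of Corollary 1.* The upper bound in part 1 follows from Proposition 1 and (2.2) with $x=L/c$. The lower bound follows from Lemma 2 and Theorem 2.

For part 2, put $\boldsymbol\Omega^{(t)}=\{\boldsymbol\Sigma+(t-t_0)I\}^{-1}$. Given $(\mathbb X,J,\theta)$, the variable $\Lambda(t)$ is $N(d^2/2,d^2)$, where $d^2=\|\mathbb Xb_\theta\|^2\Omega^{(t)}_{JJ}$. Hence

$$\Lambda(t)/L=\|\theta\|^2\Omega^{(t)}_{JJ}+o_p(1).$$

Also, $\boldsymbol\Omega^{(t_1)}\succeq(t_0/t_1)\boldsymbol\Omega$. Apply part 1 with its constant $c$ and the ratio $t_1/t_0$ sufficiently close to one. ∎

### S5. Proof of Proposition 2

The score is taken from the transport proof of the isoperimetric inequality; see Villani (2003). The variance calculation below is a discrete counterpart of the second-order Stein formula (Bellec and Zhang (2021)).

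*Construction.* Choose $x<x_1<x_2<x'$. For a constant $A$, put

$$\mathcal T=\{y\in\mathbb R^n:\|y\|\le1,\ \|y\|_\infty\le A/\sqrt n\}.$$

The standard normal distribution conditioned on $[-A,A]$ has variance less than one. Its entropy $h_A$ tends to $\frac12\log(2\pi e)$ as $A\to\infty$. The law of large numbers, applied to its square and its log density, gives $|\sqrt n\,\mathcal T|\ge\exp\{nh_A-o(n)\}$. We can thus fix $A$ so that, for large $n$,

$$n(|\mathcal T|/|K|)^{1/n}\ge\{nx_2/(x'v_0)\}^{1/2}. \tag{S6}$$

We use the following consequence of the theorems of Brenier (1991) and McCann (1997). There is a convex function $\Phi:\mathbb R^n\to\mathbb R$ with $\nabla\Phi\in\mathcal T$ almost everywhere, whose pointwise Hessian has determinant $|\mathcal T|/|K|$ almost everywhere on $K$. Define

$$\psi(y)=\mathrm E\nabla\Phi(y+\zeta G/2),\qquad G\sim N(0,I_n).$$

Then $\psi(y)\in\mathcal T$. Differentiating the normal density shows that the first and second derivatives of each $\psi_i$, in any unit directions, are $O(n^{-1/2})$.

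The distributional Laplacian of a convex function dominates its pointwise Laplacian. The arithmetic–geometric mean inequality therefore gives

$$\operatorname{div}\psi(y)\ge n(|\mathcal T|/|K|)^{1/n}\Pr(y+\zeta G/2\in K). \tag{S7}$$

The test rejects when $\|\mathbb X^T\psi(y)\|^2>2x_1L$.

*Size.* For fixed $z$, we have $\|\psi(z)\|\le1$ and $\sqrt L\|\psi(z)\|_\infty\to0$. Thus, for unit $a\in\mathbb R^p$ and $\tau=O(\sqrt L)$,

$$\log\mathrm E\exp\{\tau a^T\mathbb X^T\psi(z)\}\le\{1+o(1)\}\tau^2/2.$$

Chernoff's bound and a sufficiently fine fixed net of the unit sphere prove part 1.

*Power.* Put $u=\|b_\theta\|$, $\xi=\mathbb X\theta/\|\theta\|$, and $y=z+u\xi$. We claim that

$$\xi^T\psi(y)=u\operatorname{div}\psi(y)+o_p(\sqrt L). \tag{S8}$$

A superscript $(i)$ means that $\xi_i$ is set to zero. Put $g_i=\psi_i(y^{(i)})$ and $d_i=\partial_i\psi_i(y^{(i)})$. Taylor's formula gives

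$$\xi^T\psi(y)-u\operatorname{div}\psi(y)=\sum_i\xi_ig_i+u\sum_i(\xi_i^2-1)d_i+O_p(u^2\sqrt n).$$

The remainder is $o_p(\sqrt L)$, because $nu^4=O(L^2/n)=o(L)$.

Suppose that $\chi_i=\chi(\xi_i)$ is centered and that $f_i$ does not depend on $\xi_i$. For $i\ne l$, independence gives

$$\mathrm E(\chi_i\chi_lf_if_l)=\mathrm E\{\chi_i\chi_l(f_i-f_i^{(l)})(f_l-f_l^{(i)})\}.$$

Since $\chi_i$ is independent of $f_i-f_i^{(l)}$, it follows that

$$\mathrm E\Big(\sum_i\chi_if_i\Big)^2\le\mathrm E\chi_1^2\sum_i\Big\{\mathrm Ef_i^2+\sum_{l\ne i}\mathrm E(f_i-f_i^{(l)})^2\Big\}. \tag{S9}$$

Expand $g_i-g_i^{(l)}$ about the point where $\xi_i=\xi_l=0$. The derivative there is independent of $\xi_l$, and differs from $\partial_l\psi_i(y^{(i)})$ by $O(u|\xi_l|/\sqrt n)$. Hence

$$\mathrm E(g_i-g_i^{(l)})^2\le4u^2\mathrm E\{\partial_l\psi_i(y^{(i)})\}^2+O(u^4/n).$$

Because $\|\nabla\psi_i\|^2=O(1/n)$, (S9) bounds the second moment of $\sum_i\xi_ig_i$ by $O(1+nu^4)=o(L)$.

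Similarly, $d_i^2=O(1/n)$ and $\mathrm E(d_i-d_i^{(l)})^2=O(u^2/n)$. The second moment of $u\sum_i(\xi_i^2-1)d_i$ is thus $O(u^2+nu^4)=o(L)$. This proves (S8).

Since $\|u\xi\|=o_p(\sqrt n)$, the probability in (S7) tends to one in probability. Combining (S6)–(S8),

$$\|\mathbb X^T\psi(y)\|\ge\xi^T\psi(y)\ge\{1-o_p(1)\}\sqrt{2x_2L}.$$

All bounds have the stated uniformity, and $x_2>x_1$. This proves part 2. ∎

### S6. Proof of Theorem 4

**Part 1.** Put $n'=n-m$, and restrict all columns to their first $n'$ entries. Suppose first that $ve^\gamma<1$, and fix $v_0>v_*$. Given $(S,Z_S)$, let $K_0$ consist of the $y\in\mathbb R^{n'}$ such that

$$\|y\|\le(R+2)\sqrt{n'},\qquad \operatorname{dist}\{y,\operatorname{span}(\mathbf 1,Z_A)\}\le(\sqrt v+\zeta)\sqrt{n'}$$

for some $A\subseteq S$ with $|A|\le k$. Let $K$ be the union of the closed cubes of the grid $\zeta\mathbb Z^{n'}$ that meet the closed $\zeta\sqrt{n'}$-neighborhood of $K_0$. Only countably many sets $K$ occur, so choosing a test for each raises no measurability issue.

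The set $K$ is covered by at most $(er/k)^k$ products of two balls. The first ball has dimension $k+1$ and radius $O(\sqrt n)$. The second has dimension $n'-k-1$ and radius $(\sqrt v+3\zeta)\sqrt{n'}$. A ball of dimension $d$ and radius $a$ has volume at most $(2\pi ea^2/d)^{d/2}$. Since $k=o(n)$,

$$|K|^{2/n'}\le2\pi e(\sqrt v+3\zeta)^2e^\gamma+o(1)\le2\pi ev_0$$

for small fixed $\zeta$ and large $n$.

The part of $a_j^T\boldsymbol\varepsilon$ lost by random deletion satisfies

$$\mathrm E\Big(\sum_{i\notin S}a_{ji}\varepsilon_i\Big)^2\le\delta^2\operatorname{var}(a_j^T\boldsymbol\varepsilon)+\delta\|a_j\|^2\le4\delta^2+\delta R^2\to0.$$

Together with the fourth moment bounds and the triangle inequality, this shows that $\Pr(Z_j\in K_0)\to1$, uniformly over $j$ and $\mathcal C(k,v)$.

If $ve^\gamma\ge1$, use only $A=\emptyset$ and replace $v$ by one. The same conclusions hold for every $v_0>v_*=1$.

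Apply Proposition 2 with $x=1$, noting that $n'/n\to1$. The resulting assisted test has size at most $\rho$. Its power tends to one for $\|\theta\|^2>x'v_0$. Theorem 2 gives $\mathrm{TPR}\ge\nu\{\|\theta\|^2>x'v_0\}-o(1)$ uniformly. Letting $x'\downarrow1$ and $v_0\downarrow v_*$ sufficiently slowly proves part 1.

**Part 2.** We construct a prior on normal members of $\mathcal C(k,v)$. Its coefficients follow the geometric power allocation of sparse superposition codes (Joseph and Barron (2014)).

*The prior.* Suppose that $\gamma>0$, so that $r/k\to\infty$. Fix $v'\in(v,v_*)$, and put

$$M=\Big\lfloor\frac{r/k}{\log(r/k)}\Big\rfloor,\qquad v_l=v(v'/v)^{l/(k-1)},\qquad c_l=(v_l-v_{l-1})^{1/2}.$$

Then $2(k-1)\log M/n\to\gamma$. Take independent $N(0,I_n)$ error columns $W_0$ and $W_{l,a}$, for $1\le l\le k-1$ and $1\le a\le M$. Call them the sources, and denote them collectively by $W$. Give each source a companion column, equal to $\sqrt{1-v}$ times the source plus independent $N(0,vI_n)$ noise. The sources and companions occupy $o(r)$ columns.

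Every remaining column, called ordinary, has the form

$$Z_j=\sqrt{1-v'}\,W_0+\sum_{l=1}^{k-1}c_lW_{l,A_{jl}}+\sqrt v\,G_j.$$The $A_{jl}$ are independent and uniform on $\{1,\ldots,M\}$, and the $G_j$ are independent standard normal vectors. Given the $A_{jl}$, this is a normal member of $\mathcal C(k,v)$. An ordinary column is predicted by its $k$ sources, and each source and its companion predict each other.

Under the mixture, the ordinary columns are independent given $W$. The oracle ratio for an ordinary $j$ therefore depends only on the density of $Z_j$ given $W$.

*An information bound.* We show that

$$\limsup_n\mathcal I(Z_j\mid W)/n\le1/v'. \tag{S10}$$

Suppress $j$, and put $V(t)=\sum_lc_lW_{l,A_l}+\sqrt t\,G$. For small fixed $\tau>0$, define

$$C_l=\frac n2\log\frac{v_l-\tau}{v_{l-1}-\tau}\le\frac v{v-\tau}\cdot\frac{n\log(v'/v)}{2(k-1)}.$$

Since $\log(v'/v)<\gamma$, all $C_l\le\log M$ when $\tau$ is small and $n$ is large.

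Write $\mathrm{MI}$ for mutual information. Apply the chain rule in decreasing order of $l$. In term $l$, subtract the known contributions of the indices above $l$, and discard the sources in all other groups. Since $A_l$ is independent of $W$ and the other indices,

$$\mathrm{MI}\{A;V(v-\tau)\mid W\}\ge\sum_l\mathrm{MI}(A_l;V_l\mid W_{l,\cdot}).$$

Here $V_l=c_lW_{l,A_l}+N_l$, and $N_l\sim N\{0,(v_{l-1}-\tau)I_n\}$ is independent of $(A_l,W_{l,\cdot})$.

Let $\iota_a$ be the log ratio of the $N\{c_lW_{l,a},(v_{l-1}-\tau)I_n\}$ density to the $N\{0,(v_l-\tau)I_n\}$ density, evaluated at $V_l$. Put $\iota=\iota_{A_l}$. Direct calculation gives

$$\mathrm E\iota=C_l,\qquad \operatorname{var}(\iota)=\frac{nc_l^2}{v_l-\tau}\le2C_l.$$

For $a\ne A_l$, the mean of $e^{\iota_a}$ given $(A_l,W_{l,A_l},V_l)$ is one. By Jensen's inequality and $C_l\le\log M$,

$$\begin{aligned}
\mathrm{MI}(A_l;V_l\mid W_{l,\cdot})&=C_l-\mathrm E\log\Big(\frac1M\sum_ae^{\iota_a}\Big)\\
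&\ge C_l-\mathrm E\log(1+e^\iota/M)\ \ge\ C_l-\log2-\sqrt{2C_l}.
\end{aligned}$$

Because $\sum_lC_l=O(n)$, the subtracted terms sum to $O(k+\sqrt{kn})=o(n)$. Adding the entropy of the noise gives

$$h\{V(v-\tau)\mid W\}\ge\frac n2\log\{2\pi e(v'-\tau)\}-o(n).$$

On the other hand, $h\{V(v)\mid W\}\le(n/2)\log(2\pi ev')$. By de Bruijn's identity and monotonicity,

$$\frac1n\mathcal I\{V(v)\mid W\}\le\frac1\tau\log\frac{v'}{v'-\tau}+o(1).$$

Letting $\tau\downarrow0$ proves (S10). If $\gamma=0$, use only the source $W_0$, omit the sum, and take $v'=v=v_*$. Then (S10) is immediate.

*The likelihood ratio.* Fix $\theta\ne0$ and an ordinary $j$, and put $x_\theta=\|\theta\|^2/v_*$. Lemma 1 and (S10) give

$$\limsup_n\mathrm E\Lambda/L\le\|\theta\|^2/v'.$$

For every $x\in(0,x_\theta)$, the construction in part 1 and Proposition 2 give a test of size at most $e^{-xL}$ whose power tends to one, uniformly over the class. By (2.2), $\Pr(\Lambda>xL)\to1$ for every $x<x_\theta$.

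Also, $\mathrm Ee^{-\Lambda}=1$, so the negative part of $\Lambda$ has mean at most one. Hence $\mathrm E(x_\theta-\Lambda/L)_+\to0$, and

$$\limsup_n\mathrm E(\Lambda/L-x_\theta)_+\le\|\theta\|^2(1/v'-1/v_*).$$

For $x_\theta<x<1$, Markov's inequality yields

$$\limsup_n\Pr(\Lambda>xL)\le\frac{\|\theta\|^2(1/v'-1/v_*)}{x-x_\theta}. \tag{S11}$$

A procedure with $\mathrm{FDR}\le q$ for all normal members of the class also has $\mathrm{FDR}\le q$ under the mixture. Its worst-case TPR is at most its mixture TPR. By Proposition 1 and (2.2), the latter is at most $\Pr(\Lambda>xL)+o(1)$, with $J$ and $\theta$ now random.

The index $J$ is ordinary with probability tending to one. Integrate (S11), capped at one, over $\{\theta:x_\theta<x\}$, and bound the probability by one elsewhere. Let $v'\uparrow v_*$ and then $x\uparrow1$. The limiting worst-case TPR is at most $\nu\{\|\theta\|^2\ge v_*\}$. ∎
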